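\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Multiplayer Opponent Modeling from Card Removal Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistent opponent modeling algorithms for imperfect-information games have been developed for a single opponent, where the log likelihood is concave, and they recover his strategy if the observations are assumed to identify it. We consider any number of static, independent opponents in card games with public actions, and we never observe their cards or our payoffs. With one-card hands we show that every fully mixed strategy profile is nevertheless identified and can be estimated consistently. With larger hands, as in Texas hold 'em, this holds for almost every profile, though it can fail at exceptional ones. We then give an algorithm that is polynomial in the deck size $n$, the number $m$ of opponents, and the number of public situations that they distinguish, even when the game tree is exponentially large. Its guarantee assumes no community cards, a fixed hand size $k$, a fixed number of passes around the table, a fixed lower bound on action probabilities, and, if $k\ge2$, a deck larger than a constant multiple of $m$. It reaches accuracy $\epsilon\le 1/m$ using $\tilde O(n^{3k}/\epsilon^2)$ visits per situation, which is optimal up to the logarithmic factor. One ingredient is a quantitative form of Alexandrov's inequality for permanents.
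\end{abstract}

\section{Introduction}
\label{se:intro}
The case for opponent modeling is strongest in games with more than two players, since an equilibrium strategy carries no performance guarantee there. Bayesian methods that reweight a sample of strategies have done well in two-player poker~\cite{Southey} and in three-player Kuhn poker~\cite{GWC}. Ganzfried~\cite{Ganzfried} showed that such methods are not \emph{consistent}: their model need not approach the true strategy of a static opponent. He obtained a consistent algorithm for two players by maximizing a log posterior that is concave in the sequence form. Nguyen, Seo, and Wang~\cite{NSW} have since made this approach much faster, and proved convergence up to observational equivalence.

This leaves two obstacles. The first is that recovery of the true strategy rests on the assumption that our observations identify it. The assumption looks especially doubtful at a table of several opponents, where one can drive another out of the pot and hide his cards from us. The second, noted in~\cite{Ganzfried}, is that the likelihood multiplies the variables of different opponents, so convexity is lost. In one-card poker with many players, even the likelihood of a single observation is a permanent.

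We address both obstacles for card games, using very little information. An opponent cannot hold a card that we hold, so the frequencies of his actions depend slightly on our own hand. Poker players call this effect \emph{card removal}. With several opponents it is entangled with the unknown holdings of everyone else. We show that it can be disentangled, and that the resulting errors do not grow with the size of the table.

We now describe the setting. A deck of $n$ distinct cards is shuffled, and a \emph{hand} of $k$ cards is dealt to us and to each of the opponents $1,\ldots,m$. Thus $n\ge k(m+1)$, and there are $D=\binom nk$ possible hands. Play follows a finite tree of public actions. The public history $h$ determines who moves and which actions are available. Where we say so, the history may also include \emph{community cards}, drawn uniformly from the undealt cards. The opponent who moves at $h$ with hand $H$ takes action $a$ with probability $\sigma_h(a\mid H)$, using independent randomness. The profile $\sigma$ is unknown and is the same in every iteration of the game. It is \emph{fully mixed} if all of these probabilities are positive, and \emph{$\delta$-mixed} if they are all at least $\delta$.

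In each iteration we observe our own hand and the entire public history, and nothing else. Our positive results therefore apply to any observability function, in the sense of~\cite{Ganzfried}, that reveals at least this much. We say that we \emph{explore} if we choose our actions uniformly at random.

\begin{definition}
A profile is identified if no other profile produces the same distribution of observations when we explore.
\end{definition}

\begin{theorem}
\label{th:identify}
Consider any such game, with any number of opponents and possibly with community cards. If $k=1$, every fully mixed profile is identified. For every $k$, Lebesgue-almost every profile is identified. In both cases a model that converges almost surely to the profile as we explore is obtained by inverting one $D\times D$ matrix at each opponent decision history.
\end{theorem}

The first case includes Kuhn and Leduc poker with any number of players. The second includes 52-card Texas hold 'em and Omaha against opponents drawn from a Dirichlet prior. Proposition~\ref{pr:counter} shows that ``almost every'' cannot be improved to ``every fully mixed'' for two-card games.

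Our main result is quantitative. We say that the game has $L$ \emph{passes} if play goes around the table at most $L$ times, with each player moving at most once per pass and the opponents moving in the order $1,\ldots,m$. Kuhn poker has two passes for every $m$. A \emph{slot} is a pair consisting of a pass and an opponent. Since the number of histories is typically exponential in $m$, we allow the histories in each slot to be partitioned into known \emph{situations}. The histories in a situation $s$ have the same actions and share one strategy $\sigma_s$, and we assume that the situation of a history can be computed efficiently. Let $S$ be the total number of situations. Making each history its own situation imposes no restriction on the opponents. If Kuhn poker opponents react to their card and the size of the pot, then $S=O(m^2)$.

Algorithm~\ref{al:main} explores for $T$ iterations per slot. It fits a situation from $N$ visits, and marks the situations that it has fitted as \emph{learned}.

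\begin{theorem}
\label{th:main}
For all $k,L\ge1$ and $0<\delta\le1/2$ there is a constant $C$ with the following property. Consider a game with $L$ passes and no community cards, in which either $k=1$ or $n\ge Cm$. Suppose that the profile is $\delta$-mixed. Let $0<\epsilon\le1/m$, $0<\beta<1/2$, and
\[
T\ \ge\ N\ \ge\ C\,n^{3k}\epsilon^{-2}\log(nS/\beta).
\]
With probability at least $1-\beta$, Algorithm~\ref{al:main} satisfies all of the following.
\begin{enumerate}
\item[(a)] At each learned situation, every action probability of every hand is estimated within $\epsilon$.
\item[(b)] An iteration of exploration meets an unlearned situation with probability at most $2SN/T$. If each situation is reached with probability at least $2N/T$, then all situations are learned.
\item[(c)] The running time is polynomial in $n$, $m$, $S$, and $T$.
\end{enumerate}
\end{theorem}

The constant does not depend on $m$, and when $k=1$ the whole deck may be dealt. The number of visits cannot be improved by more than the logarithmic factor, even against a single opponent.

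\begin{theorem}
\label{th:lower}
Consider a game without community cards in which each situation has at most $1/(2\delta)$ actions, and let $s$ be a situation with at least two. Let $\epsilon\le\delta/3$. Suppose that an algorithm, which may play and stop adaptively, estimates all entries of $\sigma_s$ within $\epsilon$ with probability at least $1-\beta$ for every $\delta$-mixed profile. Then against uniformly random opponents its expected number of visits to $s$ is at least $c\,n^{3k}\epsilon^{-2}\log(1/(4\beta))$, where $c>0$ depends only on $k$ and $\delta$.
\end{theorem}

\section{Identifying the opponents}
\label{se:identify}
Fix a fully mixed profile and a history $h$ at which opponent $j$ moves. The \emph{range} $\ell_x(H)$ of opponent $x$ is the product of the probabilities with which he would have taken his actions in $h$ holding $H$. This is his sequence-form realization probability. When we explore, our actions carry no information about our hand $I$, so
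\begin{equation}
\label{eq:deal}
\Pr(I,H_1,\ldots,H_m\mid h)\ \propto\ \one[\text{the hands are pairwise disjoint}]\prod_{x=1}^m\ell_x(H_x).
\end{equation}
If $h$ contains community cards, the same formula holds with those cards deleted from the deck. Under~\eqref{eq:deal}, let $p_h(I)$ be the probability that we hold $I$, and let $K_h(I,H)$ be the conditional probability that $j$ holds $H$ given that we hold $I$. The action frequencies that we can observe are
\begin{equation}
\label{eq:observe}
\Psi_h(a\mid I):=\Pr(a\mid h,I)=\sum_H K_h(I,H)\,\sigma_h(a\mid H).
\end{equation}
The $D\times D$ stochastic matrix $K_h$ depends only on decisions that precede $h$. We can therefore solve~\eqref{eq:observe} from the root downward, provided that these matrices are invertible.

For one-card hands this is a question about permanents. Let $b_1,\ldots,b_{n-2}\in\mathbb R^n$ be positive vectors. Define the symmetric matrix $Q$ by
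\[
f^TQg=\operatorname{per}(b_1,\ldots,b_{n-2},f,g).
\]
Its diagonal is zero, and for $i\ne i'$ the entry $Q_{ii'}$ is the permanent of the rows $b_1,\ldots,b_{n-2}$ with columns $i,i'$ deleted. Alexandrov's inequality~\cite{Alexandrov,vanLint} states that $(f^TQg)^2\ge(f^TQf)(g^TQg)$ for all real $f$ and positive $g$. Equivalently, $Q$ has exactly one positive eigenvalue. Its classical equality case says that $Q$ is nonsingular. We will need to know how far from singular it is.

\begin{proposition}
\label{pr:gap}
Let $n\ge2$, suppose that all entries of $b_1,\ldots,b_{n-2}$ lie in $[1/\Lambda,1]$, and let $\Delta=\diag(Q\one)$. Apart from the simple eigenvalue $1$, every eigenvalue of $\Delta^{-1}Q$ is at most $-1/(5\Lambda n)$.
\end{proposition}
\begin{proof}
We use induction on $n$. For $n=2$ the eigenvalues are $1$ and $-1$. Let $n\ge3$ and $b=b_{n-2}$. For each column $c$, let $Q^c$ be the corresponding matrix for $b_1,\ldots,b_{n-3}$ with column $c$ deleted, padded with zeros in row and column $c$. Let $\Delta^c=\diag(Q^c\one)$. Expanding the permanents along the row $b$ gives
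\[
Q=\sum_c b(c)Q^c,\qquad \Delta=\sum_c b(c)\Delta^c,\qquad f^TQ^cb=(Qf)_c\quad\text{for all }f.
\]
Put $\lambda'=1/(5\Lambda(n-1))$ and $A^c=Q^c+\lambda'\Delta^c$. By induction $A^c$ has exactly one positive eigenvalue. Since $b^TA^cb\ge b^TQ^cb=(Qb)_c>0$, the reverse Cauchy--Schwarz inequality gives $f^TA^cf\le(f^TA^cb)^2/(Qb)_c$ for all $f$.

By Alexandrov's inequality, the eigenvalue $1$ of $\Delta^{-1}Q$ is simple and every other eigenvalue has the form $-\lambda$ with $\lambda\ge0$. Take $f$ with $Qf=-\lambda\Delta f$ and $f^T\Delta f=1$. Then
\begin{equation}
\label{eq:bochner}
\lambda'-\lambda=\sum_c b(c)f^TA^cf\le\sum_c\frac{b(c)}{(Qb)_c}\left(-\lambda\Delta_{cc}f(c)+\lambda'f^T\Delta^cb\right)^2.
\end{equation}
We bound the two terms in the square separately. Since $(Qb)_c\ge\Delta_{cc}b(c)/\Lambda$,
\[
\sum_c\frac{b(c)}{(Qb)_c}\bigl(\Delta_{cc}f(c)\bigr)^2\le\Lambda f^T\Delta f=\Lambda.
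\]
Also $b^T\Delta^cb=\sum_{i,i'}Q^c_{ii'}b(i)^2\le\Lambda b^TQ^cb=\Lambda(Qb)_c$. So the Cauchy--Schwarz inequality gives
\[
\sum_c\frac{b(c)}{(Qb)_c}(f^T\Delta^cb)^2\le\Lambda\sum_c b(c)f^T\Delta^cf=\Lambda.
\]
By the triangle inequality, \eqref{eq:bochner} implies $\lambda'-\lambda\le\Lambda(\lambda+\lambda')^2$. This is false at $\lambda=1/(5\Lambda n)$, because $5n(n-1)>(2n-1)^2$. It is then also false for every smaller $\lambda\ge0$.
\end{proof}

Neither $n$ nor $\Lambda$ can appear to a smaller power in this bound. Rows of ones give the eigenvalue $-1/(n-1)$, and the single row $(1,1,1/\Lambda)$ gives $-1/(\Lambda+1)$.

For larger hands we start from the case in which all ranges are constant. Then $K_h$ is a multiple of the disjointness matrix $J(I,H)=\one[I\cap H=\emptyset]$. This matrix is known to be invertible~\cite{Gottlieb}, and we give a proof that supplies bounds for later use. Take $t$ disjoint pairs of cards $(u_i,v_i)$ and a set $R$ of $k-t$ further cards. The associated \emph{difference of order $t$} of a function $f$ on hands is
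\[
\nabla_Rf=\sum_{c_1\in\{u_1,v_1\}}\cdots\sum_{c_t\in\{u_t,v_t\}}(-1)^{|\{i\,:\,c_i=v_i\}|}f(R\cup\{c_1,\ldots,c_t\}).
\]
Let $\mu_t(f)$ be the largest absolute value of a difference of order $t$. Throughout, $\|\cdot\|$ is the maximum norm on vectors and the induced norm on matrices. Thus $\mu_0(f)=\|f\|$.

\begin{proposition}
\label{pr:disjoint}
If $n\ge2k$, then $\|f\|\le\sum_{t=0}^k k^t\mu_t(Jf)\big/\binom{n-k-t}{k-t}$ for all $f$. In particular, $J$ is invertible.
\end{proposition}
\begin{proof}
For fixed pairs,
\[
\nabla_R(Jf)=\sum_{H\cap R=\emptyset}f(H)\prod_{i=1}^t\bigl(\one[v_i\in H]-\one[u_i\in H]\bigr)=(-1)^t\sum_{R'}\nabla_{R'}f,
\]
where $R'$ runs over the $\binom{n-k-t}{k-t}$ sets of size $k-t$ that avoid $R$ and the pairs. Changing $R$ into $R'$ one card at a time writes $\nabla_Rf-\nabla_{R'}f$ as a sum of $k-t$ differences of order $t+1$. Hence $\mu_t(f)\le\mu_t(Jf)/\binom{n-k-t}{k-t}+k\mu_{t+1}(f)$, with $\mu_{k+1}=0$. Now iterate from $t=0$.
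\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:identify}]
Suppose that $k=1$. Give each undealt card to a dummy opponent with range $\one$. This changes neither $p_h$ nor $K_h$. If $Q$ is formed from the ranges of all opponents except $j$, then
\begin{equation}
\label{eq:KQ}
K_h=\diag(Q\ell_j)^{-1}\,Q\,\diag(\ell_j).
\end{equation}
By Proposition~\ref{pr:gap}, this is invertible for every fully mixed profile. For general $k$, the determinant of $K_h$ is a rational function of the profile. By Proposition~\ref{pr:disjoint} it is nonzero at the uniform profile. So almost every profile is fully mixed and has all $K_h$ invertible.

Let $\sigma$ be a fully mixed profile with all $K_h$ invertible, and let $\sigma'$ produce the same observations. If they agree before $h$, they have the same $K_h$, and by~\eqref{eq:observe} they agree at $h$. Thus $\sigma'=\sigma$ by induction.

To estimate $\sigma$, proceed from the root and set $\hat\sigma_h(a\mid\cdot)=\hat K_h^{-1}\hat\Psi_h(a\mid\cdot)$. Here $\hat\Psi_h$ contains the empirical frequencies and $\hat K_h$ is computed from the earlier estimates. Use the uniform strategy if the result is undefined or not positive. Almost surely $\hat\Psi_h\to\Psi_h$ for all $h$. Induction and continuity of the inverse then give $\hat K_h\to K_h$ and $\hat\sigma_h\to\sigma_h$.
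\end{proof}

The same structure limits the harm done by the loss of convexity.

\begin{corollary}
Suppose that $k=1$, there are no community cards, and each history is its own situation. Then every fully mixed stationary point of the likelihood is a global maximum.
\end{corollary}
\begin{proof}
Up to a constant, the log likelihood is a nonnegative combination of the terms $\log\Psi_h(a\mid I)$, so it is concave in $\Psi$. The map $\sigma\mapsto\Psi$ sends a product of simplices into itself. Its Jacobian is block triangular, and its diagonal blocks are given by the invertible matrices $K_h$. So a point that is stationary in $\sigma$ is stationary in $\Psi$.
\end{proof}

\begin{proposition}
\label{pr:counter}
For every $n\ge6$ there is a game with $k=m=2$ that has a fully mixed profile which is not identified.
\end{proposition}
\begin{proof}
Opponent 1 either checks, which ends the game, or bets. After a bet, opponent 2 calls or folds. Let $t=\binom{n-4}2$. Opponent 1 bets with probability $(t+1)/(t+2)$ holding $\{1,2\}$ or $\{3,4\}$, and with probability $1/(t+2)$ otherwise. Let $\nu(U)$ count those of these two hands that avoid $U$. After a bet, row $I$ of $K$ is proportional to $J(I,H)(1+\nu(I\cup H))$.

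Put $(g_1,\ldots,g_6)=(1,1,-1,-1,1,-1)$. Let $f(\{u,v\})=g_ug_v$ for $u\le4$ and $v\in\{5,6\}$, and let $f$ vanish on all other hands. Then $(Kf)(I)$ is a multiple of
\[
\Bigl(\sum_{v\in\{5,6\}\setminus I}g_v\Bigr)\Bigl(\sum_{u\in\{1,2,3,4\}\setminus I}g_u\bigl(1+\nu(I\cup\{u\})\bigr)\Bigr).
\]
If the first factor is nonzero, $I$ contains at most one of the cards $1,\ldots,4$. The second factor is then $2+2-2-2$ or $\pm(2-1-1)$. So $Kf=0$, and the calling strategies $\frac12\one$ and $\frac12\one+\frac14f$ produce the same observations.
\end{proof}

\section{Stability}
\label{se:stability}
Inverting $K_h$ can multiply an error by a factor of order $n^k$, and each estimate enters the matrices of later opponents. Even a loss of a constant factor per opponent would be exponential in $m$. We show in this section that, \emph{after} inversion, an error about any other opponent is multiplied by only $O(1/n)$.

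Let $(\ell_x)$ and $(\hat\ell_x)$ be two families of ranges with values in $[1/\Lambda,1]$, where $\Lambda\ge2$. Let $p,K$ and $\hat p,\hat K$ be defined from them by~\eqref{eq:deal}, with opponent $j$ to move. Write
\[
d_x=\|\log\ell_x-\log\hat\ell_x\|,\qquad d=\sum_{x=1}^m d_x.
\]
Products and quotients of vectors are taken entrywise. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$ and $\Lambda$.

\begin{proposition}
\label{pr:stable}
There is $C_0=C_0(k,\Lambda)$ such that the following hold whenever $k=1$ or $n\ge C_0m$.
\begin{enumerate}
\item[(i)] $p(I)=\Theta(1/D)$, and $K(I,H)=\Theta(1/D)$ for disjoint $I,H$.
\item[(ii)] $K$ is invertible and $\|K^{-1}\|=O(D)$.
\item[(iii)] $\|\hat K^{-1}(K-\hat K)\|=O(d_j+d/n)$.
\item[(iv)] If $d\le1$, then $\|\hat K^{-1}\diag(p/\hat p)\hat K-\Id\|=O(d)$.
\end{enumerate}
\end{proposition}

Part (i) holds for every deck. One hand can be mapped to another by a permutation that moves only their symmetric difference. This changes at most $2k$ hands in a deal, and so changes its weight by a factor of at most $\Lambda^{2k}$. Hence the entries of $p$ are comparable, as are the $\binom{n-k}k=\Theta(D)$ nonzero entries in each row of $K$. We prove the other parts first for one-card hands and then for large decks.

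For one-card hands we view a deal as a matching. Consider complete bipartite graphs with edge weights $w$ in $[1/\Lambda,1]$, and let $Z$ denote the total weight of the perfect matchings. A \emph{tilt} at a vertex $x$ multiplies the weight of each edge $e$ at $x$ by $\exp(tg(e))$, where $|g|\le1$. Let $\partial_x$ be the derivative at $t=0$. Then $\partial_x\log Z$ is the mean of $g$ on the edge that covers $x$ in a random matching, and $\partial_x\partial_y\log Z$ is a covariance of two such variables. Both are at most $1$ in absolute value.

If the graph $\Gamma$ has sides of sizes $n$ and $n-1$, and $u,v$ lie on the larger side, put
\[
\phi_{uv}(\Gamma)=\log Z(\Gamma-u)-\log Z(\Gamma-v).
\]
Exchanging $u$ and $v$ shows that $|\phi_{uv}|\le\log\Lambda$. Let $\alpha_n$ be the supremum of $|\partial_x\phi_{uv}|$ over all such graphs and all tilts at vertices $x\notin\{u,v\}$. Let $\alpha'_n$ be the supremum of $|\partial_x\partial_y\phi_{uv}|$, where $x,y\notin\{u,v\}$ are distinct and lie on a common side. Both suprema are at most $2$.

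\begin{proposition}
\label{pr:influence}
We have $\alpha_n=O(1/n)$ and $\alpha'_n=O(1/n^2)$. Moreover, if both sides of a graph have $n$ vertices, then $|\partial_x\partial_y\log Z|\le\alpha_n$ for distinct $x,y$ on a common side.
\end{proposition}
\begin{proof}
For the last claim, condition on the partner $c$ of $x$. The conditional mean of the variable at $y$ is $\partial_y\log Z(\Gamma-x-c)$, which varies by at most $\alpha_n$ with $c$. This bounds the covariance.

Now let $\Gamma$ have sides of sizes $n\ge5$ and $n-1$, let $u\ne v$, and let $Y$ be the smaller side. It is the larger side of $\Gamma'=\Gamma-u-v$. Fix $r_0\in Y$ different from the tilted vertices, and put $\psi_r=\phi_{rr_0}(\Gamma')$. Expanding according to the partner of $v$ or $u$ gives
\[
\phi_{uv}(\Gamma)=\log\sum_{r\in Y}w_{vr}e^{\psi_r}-\log\sum_{r\in Y}w_{ur}e^{\psi_r}.
\]
Normalize the terms of the two sums to get distributions $P_v,P_u$ on $Y$. All of their entries lie between $\Lambda^{-2}/(n-1)$ and $\kappa=\Lambda^2/(n-1)$. So the means of a function under $P_v$ and $P_u$ differ by at most $\theta=1-\Lambda^{-2}$ times its oscillation, that is, its maximum minus its minimum.

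The derivative $\partial_x$ of the first logarithm is the $P_v$-mean of $\xi^x_r=\partial_x(\log w_{vr}+\psi_r)$, and similarly for the second. For $r\ne x$ both integrands equal $\partial_x\psi_r$. On these $r$ this function has oscillation at most $\alpha_{n-1}$, and it vanishes at $r_0$. If $x\in Y$, the integrands at $r=x$ have absolute value at most $3$, and replacing them by zero changes each mean by at most $3\kappa$. Thus
\[
\alpha_n\le\theta\alpha_{n-1}+6\kappa.
\]

The mixed derivative of each logarithm is the mean of $\partial_x\partial_y\psi_r$ plus the covariance of $\xi^x$ and $\xi^y$. Since $|\xi^x_r|\le\alpha_{n-1}+3\cdot\one[r=x]$ and $x\ne y$, this covariance has absolute value at most $2(\alpha_{n-1}+3\kappa)^2$. For $r\notin\{x,y\}$, the function $\partial_x\partial_y\psi_r$ has oscillation at most $\alpha'_{n-1}$, and it vanishes at $r_0$. For $r\in\{x,y\}$ it equals $-\partial_x\partial_y\log Z(\Gamma'-r_0)$, which has absolute value at most $\alpha_{n-2}$ by the first paragraph. Thus
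\[
\alpha'_n\le\theta\alpha'_{n-1}+4\kappa\alpha_{n-2}+4(\alpha_{n-1}+3\kappa)^2.
\]
Finally, $n/(n-t)\le t+1$ for $0\le t<n$, so $\sum_{t<n}\theta^t(n-t)^{-e}=O(n^{-e})$ for $e=1,2$. Unrolling the two recurrences in turn proves the bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stable} for $k=1$]
Add dummy opponents as before. Let $\Gamma$ join the $n$ cards to the $n-1$ opponents, with weights given by the ranges. Then $p(i)\propto Z(\Gamma-i)$, and~\eqref{eq:KQ} holds.

For (ii), suppose that $\|Kf\|\le1$. By~\eqref{eq:KQ}, $\|\Delta^{-1}Q(\ell_jf)\|\le1$. The matrix $\Delta^{-1}Q$ is self-adjoint for the probability measure proportional to $Q\one$. This measure is $p$ with $\ell_j$ replaced by $\one$, so its entries are $\Theta(1/n)$. By Proposition~\ref{pr:gap}, the $L^2$ norm of $\ell_jf$ under this measure is at most $5\Lambda n$. Hence
\begin{equation}
\label{eq:l1}
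\sum_c|f(c)|=O(n^2).
\end{equation}
This proves (ii) for bounded $n$, so assume that $n$ is large.

Fix cards $i\ne i'$. For $c\notin\{i,i'\}$ we have $\log(Q_{ic}/Q_{i'c})=\phi_{ii'}(\Gamma-j-c)$. Up to relabeling, the graphs for two choices of $c$ differ only in the weights at one vertex, which is neither $i$ nor $i'$. Interpolating these weights geometrically and applying Proposition~\ref{pr:influence} shows that $K(i,c)/K(i',c)$ is constant in $c$ up to a factor $1+O(1/n)$. Both rows have mass $1-O(1/n)$ outside $\{i,i'\}$, so the constant is also $1+O(1/n)$. Therefore $|K(i,c)-K(i',c)|=O(1/n^2)$.

Now choose $i$ to maximize $|f|$ and $i'\ne i$ to minimize it. By~\eqref{eq:l1}, $|f(i')|=O(n)$. Subtracting entries $i$ and $i'$ of $Kf$ gives
\[
K(i',i)|f(i)|\le2+K(i,i')|f(i')|+O(n^{-2})\sum_c|f(c)|=O(1).
\]
So $\|f\|=O(n)$, which is (ii). Since $\hat K\one=\one$, it follows that
\begin{equation}
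\label{eq:osc}
\|\hat K^{-1}\varphi\|\le\|\varphi\|+O(n)\osc\varphi\qquad\text{for all }\varphi.
\end{equation}

For (iii), move along the ranges $\hat\ell_x^{\,1-t}\ell_x^{\,t}$ for $0\le t\le1$. They stay in $[1/\Lambda,1]$, and the derivative in $t$ is $\sum_xd_x\partial_x$ for suitable tilts $g_x$. Let $\|f\|\le1$. At each point of the path, $(Kf)(i)$ is the derivative of $\log Z(\Gamma-i)$ for the tilt $f$ at $j$. For $x\ne j$, Proposition~\ref{pr:influence} shows that $\partial_x(Kf)$ has norm $O(1/n)$ and oscillation $O(1/n^2)$. For $x=j$ the derivative is $K(fg_j)-(Kf)(Kg_j)$, which has norm at most $1$ and oscillation at most $3\alpha_n$. Integrating and applying~\eqref{eq:osc} proves (iii).

Integrating along the same path gives $\osc\log(p/\hat p)\le\alpha_nd$. As $p$ and $\hat p$ both sum to one, $\|p/\hat p-\one\|=O(d/n)$ for $d\le1$. Together with (ii) this proves (iv).
\end{proof}

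For larger hands Proposition~\ref{pr:counter} rules out a direct analogue of Proposition~\ref{pr:gap}. We instead compare $K$ with $J$, in a norm that controls differences of all orders at once.

\begin{proof}[Proof of Proposition~\ref{pr:stable} for $n\ge C_0m$]
The implied constants below do not depend on $C_0$, which we take large enough at the end.

\emph{The norm.} Choose $\tau>0$ with $(1+k\tau)^{2k}\le1+1/(8\Lambda)$, and put $\rho=\tau n\ge1$. A function on sets of at most $2k$ cards has a unique expansion $\varphi(X)=\sum_{A\subseteq X}\varphi_A$. For a set $W$ of $2k$ cards define
\[
\|\varphi\|_W=\sum_{A\subseteq W}\rho^{|A|}|\varphi_A|,\qquad \|\varphi\|_*=\max_W\|\varphi\|_W.
\]
Both are submultiplicative, since $\one[A\subseteq X]\,\one[A'\subseteq X]=\one[A\cup A'\subseteq X]$ and $\rho\ge1$. Neither increases under a substitution $X\mapsto X\setminus V$, which only deletes coefficients. Let $\chi_V(X)=\one[V\cap X=\emptyset]=\sum_{A\subseteq V\cap X}(-1)^{|A|}$. A uniform hand contains a given set $A$ with probability at most $(k/n)^{|A|}$. So for every $W$ and every card $c$,
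\begin{equation}
\label{eq:count}
\frac1D\sum_H\|\chi_H-1\|_W\le\frac1{8\Lambda},\qquad
\frac1D\sum_{H\ni c}\|\chi_{H\setminus\{c\}}\|_W\le\frac{2k}n.
\end{equation}
A difference of order $t$ of $\one[A\subseteq X]$ has absolute value at most $1$, and vanishes if $|A|<t$. Hence $\mu_t(\varphi)\le\rho^{-t}\|\varphi\|_*$. Also $\mu_t(\varphi)\le2^t\|\varphi\|$. Proposition~\ref{pr:disjoint} now gives
\begin{equation}
\label{eq:Jinv}
\|J^{-1}\|=O(1),\qquad \|J^{-1}\varphi\|=O(\|\varphi\|_*/D),
\end{equation}
where a matrix is applied to the restriction of $\varphi$ to hands.

\emph{The effect of removing a card.} Normalize $\ell_x$ to a distribution $\pi_x$, whose entries lie in $[1/(\Lambda D),\Lambda/D]$. For a set $P$ of opponents and a set $U$ of cards, let $F_P(U)$ be the probability that independent hands drawn from $\pi_x$, $x\in P$, are pairwise disjoint and avoid $U$. Call $(P,U)$ \emph{admissible} if $|U|+k|P|\le km$. For such a pair, a card $c\notin U$, an opponent $x\in P$, and a hand $H$ disjoint from $U$, define
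\[
q_{P,U,c}(X)=\frac{F_P(U\cup X\cup\{c\})}{F_P(U\cup(X\setminus\{c\}))},\qquad
r_{P-x,U,H}(X)=\frac{F_{P-x}(U\cup X\cup H)}{F_{P-x}(U\cup(X\setminus H))},
\]
and $z_{P,U,x}(X)=F_P(U\cup X)/F_{P-x}(U\cup X)$. All denominators are positive when $C_0$ is large. Writing $H=\{c_1,\ldots,c_k\}$, we have
\begin{align}
r_{P-x,U,H}(X)&=\prod_{t=1}^k q_{P-x,\,U\cup\{c_1,\ldots,c_{t-1}\},\,c_t}(X\setminus H),\label{eq:r}\\
z_{P,U,x}&=\sum_{H\cap U=\emptyset}\pi_x(H)\,\chi_H\,r_{P-x,U,H},\label{eq:z}\\
1-q_{P,U,c}(X)&=\sum_{x\in P}\ \sum_{H\ni c,\ H\cap U=\emptyset}\pi_x(H)\,\chi_{H\setminus\{c\}}(X)\,\frac{r_{P-x,U,H}}{z_{P,U,x}}(X\setminus\{c\}).\label{eq:q}
\end{align}
The first product telescopes and involves only admissible pairs. The second identity sums over the hand of $x$. The third sums over the opponent who holds $c$ and over his hand.

Fix $W$ and let $\eta=8\Lambda km/n$. We may assume that $2k\eta\le1/8$. We claim that
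\begin{equation}
\label{eq:near}
\|q-1\|_W\le\eta,\qquad\|r-1\|_W\le2k\eta,\qquad\|z-1\|_W\le1/2
\end{equation}
for all of these functions. We use induction on $|P|$, starting from $q=1$ for $P=\emptyset$. The bound on $q$ for $P-x$ and~\eqref{eq:r} give $\|r-1\|_W\le(1+\eta)^k-1\le2k\eta$. A hand drawn from $\pi_x$ meets $U$ with probability at most $\Lambda k^2m/n\le1/8$. So~\eqref{eq:z} and~\eqref{eq:count} give $\|z-1\|_W\le\frac18+\frac18+\frac98\cdot\frac18\le\frac12$. By the geometric series, $\|1/z\|_W\le2$. Then~\eqref{eq:q} and~\eqref{eq:count} give $\|q-1\|_W\le m\cdot(2\Lambda k/n)\cdot2\cdot2=\eta$, completing the induction.

The same bounds hold for the second family of ranges. Let $y$ be the maximum of $\|q-\hat q\|_*$ over all admissible pairs and all $c$. We have $|\pi_x(H)-\hat\pi_x(H)|\le2\Lambda d_x/D$. Subtract the two versions of~\eqref{eq:r}--\eqref{eq:q}, changing one factor at a time and using~\eqref{eq:count} and~\eqref{eq:near}. This gives
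\begin{equation}
\label{eq:lip}
\|r-\hat r\|_*=O(y),\qquad\|z_{P,U,x}-\hat z_{P,U,x}\|_*=O(d_x+y),\qquad y=O\Bigl(\frac{d+my}n\Bigr).
\end{equation}
For large $C_0$ the last bound implies $y=O(d/n)$.

\emph{Inversion.} Write $[m]=\{1,\ldots,m\}$ and $z=z_{[m],\emptyset,j}$, and define
\[
Mf=\sum_Hf(H)\,\chi_H\,r_{[m]-j,\emptyset,H}.
\]
On hands we have $Kf=M(\pi_jf)/z$, and we use this formula to extend $Kf$ to all sets of at most $2k$ cards. Likewise $Jf$ extends to $\sum_Hf(H)\chi_H$. From~\eqref{eq:count}, \eqref{eq:near}, and~\eqref{eq:lip} we obtain, for $\|f\|\le1$,
\begin{equation}
\label{eq:three}
\|(M-J)f\|_*=O(\eta D),\qquad\|Kf\|_*=O(1),\qquad\|(K-\hat K)f\|_*=O(d_j+d/n).
\end{equation}
By~\eqref{eq:Jinv}, $\|J^{-1}M-\Id\|=O(\eta)$, which is at most $1/2$ for large $C_0$. So $M$ is invertible as a matrix on hands, and $M^{-1}$ also satisfies~\eqref{eq:Jinv}. Since $K^{-1}\varphi=M^{-1}(z\varphi)/\pi_j$, we get (ii) and
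\begin{equation}
\label{eq:Kinv}
\|K^{-1}\varphi\|=O(\|\varphi\|_*).
\end{equation}
Applying this for $\hat K$ to the last bound in~\eqref{eq:three} proves (iii).

For (iv), put $\omega=F_{[m]}/\hat F_{[m]}=\prod_{x=1}^m z_{[x],\emptyset,x}/\hat z_{[x],\emptyset,x}$. By~\eqref{eq:lip}, $\|\omega-1\|_*\le e^{O(d)}-1=O(d)$. On hands, $p/\hat p=\omega/\bar\omega$, where $\bar\omega=\sum_I\hat p(I)\omega(I)$ lies in $[e^{-2d},e^{2d}]$. So $\|\omega/\bar\omega-1\|_*=O(d)$. Now apply~\eqref{eq:Kinv} for $\hat K$ to $\varphi=(\omega/\bar\omega-1)\hat Kf$.
\end{proof}

\section{Algorithm}
\label{se:algorithm}
When the tree is exponentially large, we may never see the same history twice. The frequencies $\Psi_h$ are then unavailable, and visits to one situation come with different matrices $K_h$. Algorithm~\ref{al:main} handles this by applying the appropriate inverse to each visit separately before averaging. Call a visit to a situation \emph{clean} if all earlier opponent decisions in that iteration were made at learned situations. For a clean visit with history $h$, the current model determines ranges, and hence $\hat p_h$ and $\hat K_h$. We explain how to compute them in the proof of Theorem~\ref{th:main}. We write $\mathbf e_I$ for a coordinate vector.

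\begin{algorithm}[!ht]
\caption{Multiplayer opponent modeling from card removal}
\label{al:main}
\textbf{Inputs}: Number $T$ of iterations per slot, number $N$ of visits per situation
\begin{algorithmic}
\State Mark every situation unlearned and give it the uniform strategy
\For{each pass $r=1,\ldots,L$, and within it each opponent $j=1,\ldots,m$}
\State Explore for $T$ new iterations
\For{each situation $s$ in slot $(r,j)$ with at least $N$ clean visits in these iterations}
\State $(h_t,I_t,a_t)_{t\le N}\gets$ history, our hand, and opponent's action at the first $N$ clean visits
\State $\mathbf w_t\gets\hat K_{h_t}^{-1}\mathbf e_{I_t}/\hat p_{h_t}(I_t)$ for each $t$
\State $G\gets\frac1N\sum_t\mathbf w_t\,\mathbf e_{I_t}^T\hat K_{h_t}$
\State $\mathbf v_a\gets G^{-1}\frac1N\sum_t\mathbf w_t\one[a_t=a]$ for each action $a$
\If{all $\mathbf v_a$ are defined and positive}
\State Set $\hat\sigma_s(a\mid\cdot)\gets\mathbf v_a$ for each $a$, and mark $s$ learned
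\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\hat K_h\one=\one$, we have $G\one=\frac1N\sum_t\mathbf w_t$. The vectors $\mathbf v_a$ therefore sum to $\one$, as a strategy must.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\Lambda=(2/\delta)^L$ and $C\ge C_0$. Constants now depend only on $k,L,\delta$. Let $e_{r,j}$ be the largest error of an action probability at a learned situation in slot $(r,j)$, or zero if there is none. We proceed through the slots under the hypothesis that all earlier errors are at most $c_1\epsilon$, for a small constant $c_1\le\delta/2$. Let $\zeta=c_2\epsilon\le1/4$, where the constant $c_2$ will be chosen last.

Condition on everything before slot $(r,j)$. At a clean history, the true and estimated ranges lie in $[1/\Lambda,1]$. The quantity $d_x$ is at most $2/\delta$ times the sum of the errors in the earlier slots of $x$. In particular $d\le2Lc_1/\delta$, because $m\epsilon\le1$. By Proposition~\ref{pr:stable}(iv), we can choose $c_1$ so that
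\[
R_h:=\hat K_h^{-1}\diag(p_h/\hat p_h)\hat K_h\quad\text{satisfies}\quad\|R_h-\Id\|\le1/4.
\]

Fix a situation $s$ in this slot, and condition also on the times of its clean visits. These visits are independent and identically distributed. Whether a visit is clean depends only on its history. So, given $h_t$, the hand $I_t$ has distribution $p_{h_t}$, and the action obeys~\eqref{eq:observe}. For an action $a$, put $f=\sigma_s(a\mid\cdot)$ and
\[
\mathbf u_t=\mathbf w_t\bigl(\one[a_t=a]-(\hat K_{h_t}f)(I_t)\bigr).
\]
Then $G(\mathbf v_a-f)=\frac1N\sum_t\mathbf u_t$, and
\[
\E\bigl[\mathbf w_t\mathbf e_{I_t}^T\hat K_{h_t}\mid h_t=h\bigr]=R_h,\qquad
\E[\mathbf u_t\mid h_t=h]=R_h\hat K_h^{-1}(K_h-\hat K_h)f.
\]
By Proposition~\ref{pr:stable}(i) and (ii), each coordinate of $\mathbf w_t$ is $O(D^2)$, and
\[
\E[\mathbf w_t(H)^2\mid h_t=h]=\sum_I\frac{p_h(I)}{\hat p_h(I)^2}\hat K_h^{-1}(H,I)^2=O(D)\|\hat K_h^{-1}\|^2=O(D^3).
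\]
The scalar factor in $\mathbf u_t$ lies in $[-1,1]$, the entries of $\hat K_h$ are $O(1/D)$, and there are at most $1/\delta$ actions. We apply Bernstein's inequality to each coordinate and take a union bound. If $C$ is large enough, then except with probability $\beta/(3S)$, every coordinate of $\frac1N\sum_t\mathbf u_t$ is within $\zeta$ of its mean for every action, and every entry of $G$ is within $\zeta/D$ of its mean. It follows that $\|G-\Id\|\le1/2$, so $\|G^{-1}\|\le2$.

Let $E_r=\sum_{r'\le r}\max_xe_{r',x}$, with $E_0=0$. Allow an additional numerical error $\zeta$ in $\mathbf v_a$. Proposition~\ref{pr:stable}(iii) and $m\le n$ give, for a constant $B$,
\[
\|\mathbf v_a-f\|\le3\zeta+B\Bigl(E_{r-1}+\frac1n\sum_{x<j}e_{r,x}\Bigr).
\]
The same bound holds for $e_{r,j}$. By induction on $j$, its right side is at most
\[
(3\zeta+BE_{r-1})(1+B/n)^{j-1}\le e^B(3\zeta+BE_{r-1}).
\]
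There are only $L$ passes, so all of these quantities are at most $C_1\zeta$ for a constant $C_1$ determined by $B$ and $L$. Choosing $c_2\le c_1/C_1$ maintains the hypothesis. It also makes every $\mathbf v_a$ positive, so each situation with $N$ clean visits is learned. This proves (a).

If the probability of a clean visit to $s$ is at least $2N/T$, the Chernoff bound gives $N$ clean visits except with probability $e^{-N/4}\le\beta/(3S)$. Outside these events, each unlearned situation is visited cleanly with probability less than $2N/T$. The first unlearned situation in any iteration is visited cleanly, which proves the first claim in (b). The second follows by induction on the slots, since all visits are clean as long as all earlier situations are learned.

It remains to implement the computation. We have $\hat p_h=\Theta(1/D)$, $\|\hat K_h^{-1}\|=O(D)$, and $\|G^{-1}\|\le2$. So it suffices to approximate the joint probabilities $\hat p_h(I)\hat K_h(I,H)$ within $\zeta/\mathrm{poly}(D)$, and to round the resulting strategies to comparable precision. This changes $\mathbf v_a$ by at most $\zeta$.

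For $k=1$ these probabilities are proportional to $\hat Q_{ic}\hat\ell_j(c)$. Jerrum, Sinclair, and Vigoda~\cite{JSV} approximate the permanent of any nonnegative matrix within a factor $1\pm\xi$ in randomized time polynomial in the input size, $1/\xi$, and the logarithm of the inverse failure probability. We apply their algorithm to the entries of $\hat Q$.

For $n\ge C_0m$ we sample from~\eqref{eq:deal}, treating ourselves as a player with range $\one$. Repeatedly choose one of the $m+1$ players uniformly and redraw his hand given the others. Consider two copies of this chain that differ in $t$ hands and update the same player. His normalized range is conditioned on two events, each of probability at least $1/2$, whose symmetric difference has probability at most $2\Lambda k^2t/n$. So the new hands can be coupled to differ with probability at most $4\Lambda k^2t/n$. For large $C_0$, the expected number of differing hands is multiplied at each step by at most
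\[
1-\frac1{m+1}+\frac{4\Lambda k^2}n\le1-\frac1{2(m+1)}.
\]
The chain is thus within total variation distance $\xi$ of~\eqref{eq:deal} after $O(m\log(2m/\xi))$ steps, and polynomially many independent runs give the required accuracy.

In either case we can make the failure probability at most $\beta/(3S)$ per situation in polynomial time, since $1/\epsilon$ and $\log(1/\beta)$ are $O(T)$. This proves (c). The three kinds of failure have total probability at most $\beta$.
\end{proof}

The model supports exploitation with no assumption on how often each situation occurs.

\begin{corollary}
\label{co:exploit}
Under the assumptions of Theorem~\ref{th:main} on the game and the profile, suppose also that we have at most $1/\delta$ actions at each move. For $0<\gamma<1$, Algorithm~\ref{al:main} with suitable inputs uses $O(Sm^3n^{3k}\gamma^{-3}\log(nS/\beta))$ iterations and has the following property with probability at least $1-\beta$. For every payoff function with values in $[0,1]$, every best response to the model is within $\gamma$ of optimal against the true opponents.
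\end{corollary}
\begin{proof}
Take $\epsilon=\gamma\delta/(2mL)$, the smallest permitted $N$, and $T=\lceil8SN\delta^{-L}/\gamma\rceil$. The algorithm uses $mLT$ iterations. Fix any strategy of ours. It gives each complete play at most $\delta^{-L}$ times its probability under exploration. So against the true opponents it meets an unlearned situation with probability at most $\gamma/4$. At a learned situation, the true and modeled action distributions are within $\epsilon/(2\delta)$ in total variation. We can therefore couple true and modeled play so that they differ with probability at most $\gamma/4+mL\epsilon/(2\delta)=\gamma/2$. Thus the model evaluates every strategy within $\gamma/2$.
\end{proof}

For example, against $\delta$-mixed Kuhn poker opponents who react to their card and the size of the pot, polynomially many iterations in $n$ and $m$ suffice, although there are exponentially many betting sequences. We finish with the lower bound.

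\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $V$ be the expected number of visits to $s$ against uniform opponents, which we may assume is finite. For $k$ disjoint pairs of cards, put
\[
f(H)=\prod_{i=1}^k\bigl(\one[u_i\in H]-\one[v_i\in H]\bigr).
\]
This function equals $\pm1$ on $2^k$ hands and vanishes on the rest. Summing over those hands gives $(Jf)(I)=\prod_i(\one[u_i\notin I]-\one[v_i\notin I])=(-1)^kf(I)$. By averaging over the pairs, we can choose them so that the expected number of visits to $s$ at which $f(I)\ne0$ is at most $2^kV/D$.

Let $A$ be the number of actions at $s$. Form a second profile by adding $3\epsilon f$ to the probability of one of these actions and subtracting it from another. Both profiles are $\delta$-mixed, and no estimate is within $\epsilon$ of both. Under either profile, all ranges are constant when $s$ is reached, and opponent actions at other situations are uniform. So the conditional distribution of our next observation differs only at visits to $s$ with $f(I)\ne0$. There two action probabilities change from $1/A$ to $1/A\pm3\epsilon/\binom{n-k}k$. The relative entropy of such a visit is
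\[
-\frac1A\log\left(1-\frac{9A^2\epsilon^2}{\binom{n-k}k^2}\right)\le\frac{18A\epsilon^2}{\binom{n-k}k^2}.
\]
By the chain rule, the relative entropy of the entire record is $O(V\epsilon^2/n^{3k})$. By the Bretagnolle--Huber inequality~\cite[Theorem 14.2]{LS}, a test with both error probabilities at most $\beta$ requires relative entropy at least $\log(1/(4\beta))$.
\end{proof}

\section{Related research}
\label{se:related}
The closest results on consistency are those of Ganzfried~\cite{Ganzfried} and of Nguyen, Seo, and Wang~\cite{NSW}. They apply to general two-player games, whereas we use the structure of a deck to treat many opponents and to prove identifiability. The multiplayer algorithm of Ganzfried, Wang, and Chiswick~\cite{GWC} enumerates combinations of sampled strategies, so its running time is exponential in the number of players. Ganzfried and Sun~\cite{GS} compute the exact Bayesian response to one opponent whose private information is never observed. Guo~\cite{Guo} studies safe exploitation when cards are revealed only at showdown. We are not aware of an earlier identification theorem or sample bound for several opponents whose cards are never revealed.

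For a single decision of a single opponent, identification amounts to the known invertibility of the disjointness matrix~\cite{Gottlieb}. More generally, our hand serves as an instrumental variable. Invertibility of $K_h$ is a finite form of the completeness condition of Newey and Powell~\cite{NP}, and resembles the rank condition of Cr\'emer and McLean~\cite{CM}. Here the condition has to survive conditioning on the unknown behavior of the other players.

Several of our techniques have well-known sources. The induction in Proposition~\ref{pr:gap} follows the Bochner method of Shenfeld and van Handel~\cite{SvH} and is close to Oppenheim's trickle-down argument~\cite{Oppenheim}. What we add is the diagonal term $\lambda'\Delta^c$, which carries a strict gap through rows that differ from one another. The recursion in Proposition~\ref{pr:influence} is of the kind used to prove correlation decay for matchings~\cite{Bayati}, and elementary comparisons between minors of bounded matrices appear in~\cite{BIP}. The induction~\eqref{eq:near} is modeled on the ratio argument for the Lov\'asz local lemma~\cite{SS}, carried out in a normed algebra. The coupling used for sampling is standard~\cite{Jerrum}.

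\section{Conclusion}
\label{se:conclusion}
We have shown that our own cards and the public history determine the strategies of any number of static, independent opponents, for every fully mixed profile in one-card games and for almost every profile with larger hands. Under the assumptions of Theorem~\ref{th:main}, these strategies can be learned in polynomial time from a nearly optimal number of visits per situation. The reason is that the estimation problem is triangular, and that an error about one opponent affects the estimate of another by only a $1/n$ fraction, up to a constant.

The results have limits. Our constants grow rapidly with $L$ and $1/\delta$, and we have not tested the algorithm experimentally. For 52-card hold 'em we prove only Theorem~\ref{th:identify}. Corollary~\ref{co:exploit} bounds the cost of learning the model, and leaves aside the cost of computing a best response in an exponentially large tree. Theorem~\ref{th:lower} shows that card removal is a weak signal, so a practical agent should combine it with whatever cards are shown. It remains open whether Theorem~\ref{th:main} holds for $k\ge2$ and sufficiently large $n$ when most of the deck is dealt, and whether it extends to community cards.

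\end{document}
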